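\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Miid}{M_{\mathrm{iid}}}
\newcommand{\Msort}{M_{\mathrm{sort}}}
\newcommand{\Mworst}{M_{\mathrm{worst}}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Counting the mistakes of online nearest neighbor classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many mistakes a smoothed adversary can force on the 1-nearest neighbor rule, for every measurable concept on a doubling measure space. The answer is the mutually-labeling covering number of a random sample. Sorting such a sample by label is, up to constants, the worst way to order it, and costs at most a logarithmic factor over random order. This factor does occur, and it makes nearest neighbor suboptimal for sets of finite perimeter.
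\end{abstract}

\section{Introduction}
Let $(\X,\rho)$ be a separable metric space with a Borel probability measure $\nu$, and let $c:\X\to\mathcal{Y}$ be a measurable concept with countably many labels. Online nearest neighbor classification proceeds in rounds. In round $t$:
\begin{itemize}
\item[-] an adversary draws $x_t$ from a distribution $\mu_t$, which may depend on $c$ and on the past,
\item[-] the learner predicts the label of a closest point among $x_1,\ldots,x_{t-1}$,
\item[-] the label $c(x_t)$ is revealed.
\end{itemize}
Ties are broken by any measurable rule, and the first round counts as a mistake. The adversary is \emph{$\sigma$-smoothed} if $\mu_t\le\nu/\sigma$ always. We write $M(T,\sigma)$ for the supremum, over such adversaries, of the expected number of mistakes on $c$ in $T$ rounds.

\citet{ds23} bound this quantity by a covering argument. Let the margin $m_c(x)$ be the distance from $x$ to the other classes. They call a set $U$ \emph{mutually labeling} if $\rho(x,x')<m_c(x)$ for all $x,x'\in U$, and observe that the learner errs at most once on such a set. If $\N_{\mathrm{ML}}(V)$ is the number of these sets needed to cover $V$, then
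\begin{equation}\label{eq:ds}
M(T,\sigma)\le\inf_{V\subset\X}\Big\{\N_{\mathrm{ML}}(V)+\frac{T}{\sigma}\,\nu(V^c)\Big\}.
\end{equation}
This paper is about the converse.
\begin{quote}
\textbf{Question}\quad Do mutually-labeling sets count the mistakes of nearest neighbor, or do they only bound them? Given a concept, how many mistakes can a smoothed adversary force, and how?
\end{quote}

\subsection{A negative result: two natural guesses}
One might guess that \eqref{eq:ds} is tight. It is not, because margins depend on points that the adversary will never manage to draw. Both examples below take $\nu$ uniform on $[0,1]$ and are verified in Appendix~\ref{app:examples}.

\begin{example}[A large boundary that is easy to learn]\label{ex:fat}
Let the positive class be the union of open intervals of length $4^{-k}$ centered at the $k$th rational, $k\ge1$. Every negative point has margin zero, so the right side of \eqref{eq:ds} is at least $2T/3$. Yet $M(T,\sigma)=O(\log^2(T/\sigma))$.
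\end{example}

A smoothed sequence of length $T$ can be hidden inside an i.i.d.\ sequence of length about $T/\sigma$. So a second guess is that $M(T,\sigma)$ behaves like the i.i.d.\ mistake count at that horizon. This also fails.

\begin{example}[Order matters]\label{ex:order}
For each $\alpha\in(0,1)$ there is a concept on which nearest neighbor makes $O(T^\alpha)$ expected mistakes on i.i.d.\ data, while $M(T,1/2)=\Theta(T^\alpha\log T)$.
\end{example}

\subsection{Mutual labeling within a sample}
The right answer combines the two guesses: draw the i.i.d.\ sample first, and then cover it by sets that are mutually labeling \emph{relative to the sample}. Throughout, $B(x,r)$ is a closed ball, and $S_n$ is an i.i.d.\ sample from $\nu$ whose size is Poisson with mean $n$.

\begin{definition}[Covering number of a sample]
Let $S\subset\X$ be a finite multiset. An \emph{enemy} of $x\in S$ is a point of $S$ with a different label, and $m_S(x)\in(0,\infty]$ is the distance from $x$ to its nearest enemy. Let $\N(S)$ be the least number of sets $U\subset S$ needed to cover $S$, each satisfying $\rho(x,x')<m_S(x)$ for all $x,x'\in U$. We put
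\[K(n):=\E\,\N(S_n).\]
\end{definition}

We compare $K(n)$ with the expected numbers of mistakes made when $S_n$ is shown in three orders:
\begin{itemize}
\item[-] $\Miid(n)$, for a uniformly random order,
\item[-] $\Msort(n)$, for one class after another, with the classes and the points within each class in random order,
\item[-] $\Mworst(n)$, for the worst order, chosen with full knowledge of $S_n$.
\end{itemize}
We also use a statistic that involves neither covers nor orders. Let $\mathrm{rank}_S(x)$ be the number of points of $S$ in $B(x,m_S(x))$ that have the label of $x$, including $x$ itself. Barring ties, it is the position of the first enemy in the list of neighbors of $x$. We put
\[R(n):=\E\sum_{x\in S_n}\frac{1}{\mathrm{rank}_{S_n}(x)}.\]

\subsection{Main results}
We assume nothing about the concept or its boundary. Unless stated otherwise, the measure satisfies:

\begin{assumption}[Doubling measure]\label{ass:doubling}
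There is $D\ge2$ with $\nu(B(x,2r))\le D\,\nu(B(x,r))$ for all $x\in\X$, $r>0$.
\end{assumption}

For instance, the uniform measure on a convex body in $\mathbb{R}^d$ has $D=2^d$. The symbols $\lesssim$ and $\asymp$ hide factors bounded by a fixed power of $D$. These factors never depend on the concept, the number of labels, $T$, $\sigma$ or $n$. A subscript indicates any further dependence.

\begin{theorem}[Mistake count of every concept]\label{thm:main}
For every concept, every $T\ge1$ and every $2^{-T}\le\sigma\le1/2$,
\[M(T,\sigma)\asymp\min\big\{T,\,K(T/\sigma)\big\}.\]
\end{theorem}

The adversary that attains this has a simple plan: in the region it attacks, it shows one group of labels first and the remaining labels afterwards. Even with hindsight, no ordering does much better.

\begin{theorem}[Sorting by label is the worst order]\label{thm:sort}
For every concept and every $n\ge2$,
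\[\Msort(n)\asymp\Mworst(n)\asymp K(n)\asymp R(n).\]
\end{theorem}

Thus, whereas the leave-one-out error counts the points of rank one, the adversarial count is the sum of all reciprocal ranks. The next result says how far random order can be from the worst order.

\begin{theorem}[The price of order]\label{thm:price}
For every concept and every $n\ge2$,
\[\Miid(n)\le K(n)\lesssim\Miid(n)\,\log\frac{en}{\Miid(n)}.\]
\end{theorem}

So any i.i.d.\ rate for nearest neighbor transfers to smoothed adversaries at the cost of one logarithm, and Example~\ref{ex:order} shows that the logarithm is needed. A better learner can avoid it (Proposition~\ref{prop:perceptron}). This gives the following separation.

\begin{theorem}[Sets of finite perimeter]\label{thm:perimeter}
Let $\nu$ be uniform on the Euclidean cube $[0,1]^d$, $d\ge2$. Let $\mathcal{C}$ consist of the binary concepts whose positive class has perimeter at most $1$ in the open cube. Let $2^{-T}\le\sigma\le1/2$ and $n=T/\sigma$. Then
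\[\sup_{c\in\mathcal{C}}M(T,\sigma)\asymp_d\min\big\{T,\,n^{1-1/d}\log n\big\},\]
whereas the minimax expected number of mistakes over all learners is $\asymp_d\min\{T,\,n^{1-1/d}\}$.
\end{theorem}

Appendix~\ref{app:assumptions} shows that Theorems~\ref{thm:main} and~\ref{thm:sort} fail without doubling, even on the line, and that the range of $\sigma$ must be restricted at both ends.

\subsection{Related works}
The i.i.d.\ theory goes back to \citet{ch67}. \citet{cd14} give distribution-dependent upper and lower bounds for $k$-nearest neighbors in that setting, and we follow them in indexing balls by mass rather than radius.

The closest works are \citet{ds23,ds24}. The first proves \eqref{eq:ds} and derives the rate $(T/\sigma)^{b/(b+1)+o(1)}$ for boundaries of box-counting dimension $b>1$ and finite Minkowski content. The second proves consistency for all measurable concepts in upper doubling spaces. It shows that a set of mass $\delta$ asymptotically supplies an $O(\delta\log(1/\delta))$ fraction of the nearest neighbors of a smoothed process, which anticipates the logarithm in Theorem~\ref{thm:price}. Both works cover more general adversaries than ours, give almost-sure statements, and assume different things about $\nu$. In the smoothed setting they prove only upper bounds. Our bounds are in expectation, but they hold at every horizon and are two-sided for each concept.

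The embedding of a smoothed sequence in an i.i.d.\ one is due to \citet{hrs21}; see also \citet{bdgr22}. Planting a point and then approaching it with points of another class is the mechanism of the inconsistency example of \citet{b22}. The set of points closer to $x$ than its nearest enemy is known in instance selection as its local set \citep{bm02}, and our covers resemble the selective subsets used to condense a training set \citep{fm20}. \citet{adssz24} study worst-case orderings of nearest neighbor graphs, with maximum degree as the objective.

\section{Preliminaries}
We realize all samples from one Poisson process on $\X\times[0,\infty)$ with intensity $\nu\otimes dt$. Its points are called \emph{arrivals}, and $S_n$ consists of the locations of the arrivals up to time $n$. Given $S_n$, the order of arrival is uniformly random. Expected numbers of arrivals, or pairs of arrivals, with a given property are computed by the Mecke formula \citep[Chapter 4]{lp17}.

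\subsection{An upper bound in any space}
The following does not use Assumption~\ref{ass:doubling}.

\begin{proposition}[Covering bound]\label{prop:upper}
On any sequence of points from $S$, nearest neighbor makes at most $\N(S)$ mistakes. Consequently $\Mworst(n)\le K(n)$, and for all $\sigma\in(0,1]$,
\[M(T,\sigma)\le K(2T/\sigma)+1.\]
\end{proposition}

\begin{proof}
Let $U$ belong to an optimal cover. Once a point of $U$ has been seen, the nearest neighbor of any $x\in U$ is a point of $S$ at distance less than $m_S(x)$, and so has the correct label. Hence $U$ accounts for at most one mistake.

To generate a smoothed sequence, in round $t$ accept each successive arrival $z$ with probability $\sigma\frac{d\mu_t}{d\nu}(z)\le1$, and let $x_t$ be the first one accepted. Then $x_t\sim\mu_t$, and the waiting times are independent exponentials of rate $\sigma$. By Chebyshev's inequality, their sum exceeds $2T/\sigma$ with probability at most $1/T$. Otherwise $x_1,\ldots,x_T$ is a subsequence of $S_{2T/\sigma}$.
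\end{proof}

Since $m_S\ge m_c$, we have $\N(S)\le\N_{\mathrm{ML}}(V)+|S\setminus V|$ for every $V$. So Proposition~\ref{prop:upper} recovers \eqref{eq:ds} up to a factor of two and an additive one.

\subsection{Balls of prescribed mass}
Under Assumption~\ref{ass:doubling}, $\X$ is bounded. Indeed, if $\rho(x,o)=r$, then $\nu(B(x,r/2))\ge D^{-2}\nu(B(o,r))$. Were $r$ unbounded, the left side would tend to $0$ and the right side to $D^{-2}$.

Let $L=2^h$ be the least power of two with $L\ge D^5$. For $j\ge1$, define
\[r_j(x):=\min\{r\ge0:\nu(B(x,r))\ge2^{-j}\},\qquad B_j(x):=B(x,r_j(x)).\]
The function $r_j$ is 1-Lipschitz. We use the basic covering lemma \citep[Theorem 1.2]{h01}: a family of balls with bounded radii has a disjoint subfamily such that each ball of the family meets a chosen ball of at least half its radius. Apply it to the balls $B_j(x)$ with $r_j(x)>0$. For each chosen center $p$, put
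\[Q=B(p,5r_j(p)),\qquad Q^*=B(p,15r_j(p)).\]
Let $\Q_j$ be the family of these balls $Q$, which we call the balls of \emph{level} $j$. Balls with different levels or centers are regarded as distinct. If $Q$ has radius $r$, then
\begin{equation}\label{eq:star}
Q\subset B(x,2r)\subset Q^*\qquad\text{for all }x\in Q.
\end{equation}

If $r_j(x)>0$, the covering lemma gives a chosen $p$ with $\rho(x,p)+r_j(x)\le5r_j(p)$. Let $Q_j(x)\in\Q_j$ be the ball of the first such $p$. If $r_j(x)=0$, then $x$ is an atom of mass at least $2^{-j}$, and we let $Q_j(x)=\{x\}$. In both cases $B_j(x)\subset Q_j(x)$.

\begin{lemma}[Properties of the balls]\label{lem:balls}
For every $j\ge1$:
\begin{enumerate}
\item[(a)] $|\Q_j|\le2^j$, and $2^{-j}\le\nu(Q)\le\nu(Q^*)<L2^{-j}$ for $Q\in\Q_j$.
\item[(b)] If $\nu(B(x,r))<2^{-j}$, then $Q_j(x)\in\Q_j$ and $B(x,r)\subset Q_j(x)$.
\item[(c)] A ball of mass at most $L^22^{-j}$ meets $\lesssim1$ members of $\Q_j$. Every point lies in $\lesssim1$ members.
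\end{enumerate}
\end{lemma}

\begin{proof}
The chosen balls $B_j(p)$ are disjoint and have mass at least $2^{-j}$. Also $\nu(B(p,r_j(p)/2))<2^{-j}$, and five doublings of this ball contain $Q^*$. This gives (a). In (b), we must have $r<r_j(x)$.

For (c), take a ball of largest radius among the given ball and the members of $\Q_j$ that meet it. Its fivefold dilation contains all these members and has mass at most $D^3L^22^{-j}$. They contain disjoint sets of mass at least $2^{-j}$, so there are at most $D^3L^2$ of them. For a point in some member, apply this to the ball of radius zero.
\end{proof}

We assign to level $j$ the time interval $E_j:=(2^{j-1}/L,\,2^j/L]$, its \emph{epoch}. The epochs are disjoint. By (a), at any time in $E_j$, a given $Q^*$ of level $j$ is still empty with probability at least $1/e$.

\subsection{Minority mass}
\begin{definition}[Minority mass]
Let $y_Q$ be a label whose class has the largest mass in $Q$. The other points of $Q$ are its \emph{minority points}, and $\beta_Q$ is their total mass. For $n\ge2$ and $J:=\lfloor\log_2n\rfloor$, put
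\[\Psi(n):=\sum_{j=1}^J\sum_{Q\in\Q_j}\min\{1,n\beta_Q\},\qquad\Lambda(n):=\sum_{j=1}^J\sum_{Q\in\Q_j}2^j\beta_Q.\]
\end{definition}

Let $\pi_Q$ be the $\nu\otimes\nu$-measure of the pairs in $Q\times Q$ with different labels. Each point of $Q$ disagrees with a mass of at least $\beta_Q$, and each disagreeing pair includes a minority point. Thus
\begin{equation}\label{eq:pi}
\nu(Q)\beta_Q\le\pi_Q\le2\nu(Q)\beta_Q.
\end{equation}
We will show that $K\asymp1+\Psi$ and $\Miid\asymp1+\Lambda$.

\paragraph{Proof sketch of Theorem~\ref{thm:main}}
A ball can generate mistakes only if the sample puts a minority point in it, and $\Psi$ counts such balls. In random order this point tends to come too late, after the ball has filled with correct neighbors. But suppose it comes first. With constant probability, the first majority point near $Q$ then lands in $Q$ during the epoch of $Q$, and is misclassified. One planted point can cause a mistake at every level in this way, since random arrivals visit the levels from coarse to fine. A smoothed adversary imitates this order by filtering a stream of length about $T/\sigma$. When the filter returns nothing, it plays in a part of the space that it is not attacking. \done

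\section{Sorting by label is the worst order}
\begin{theorem}[Formula for the covering number]\label{thm:formula}
For all $n\ge2$,
\[1+\Psi(2n)\lesssim R(n)\le2\Msort(n)\le2\Mworst(n)\le2K(n)\lesssim1+\Psi(n).\]
\end{theorem}

As $\Psi$ is nondecreasing, all these quantities are comparable, which proves Theorem~\ref{thm:sort}. It also follows that $K(2n)\lesssim K(n)$. We start with the last inequality.

\begin{lemma}[Covering a sample]\label{lem:cover}
$K(n)\lesssim1+\Psi(n)$.
\end{lemma}

\begin{proof}
Let $S=S_n$ and $m=m_S$. If $S$ has at most one label, then $\N(S)\le1$. Otherwise, choose a maximal $P\subset S$ for which the balls $B(p,m(p)/9)$ are disjoint. Each $x\in S$ has some $p\in P$ with $9\rho(x,p)\le m(x)+m(p)$. The two are not enemies, as that would give $\rho(x,p)\ge\max\{m(x),m(p)\}$. So $m(x)\le m(p)+\rho(x,p)$, and therefore $\rho(x,p)\le m(p)/4$. The set $S\cap B(p,m(p)/4)$ has diameter at most $m(p)/2$, and its points have margin at least $3m(p)/4$. Hence $\N(S)\le|P|$.

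Let $v(p):=\nu(B(p,m(p)))$. The disjoint balls above have masses at least $D^{-4}v(p)$. We count $P$ in three parts.
\begin{itemize}
\item[-] At most $2D^4$ points have $v(p)\ge1/2$.
\item[-] Suppose $2^{-j-1}\le v(p)<2^{-j}$ with $1\le j<J$. By Lemma~\ref{lem:balls}(b), $B(p,m(p))$ lies in some $Q\in\Q_j$. This $Q$ contains two labels of $S$, and hence a minority point of the sample, an event of probability at most $\min\{1,n\beta_Q\}$. By disjointness, each $Q$ serves at most $2D^4L$ such points $p$.
\item[-] Suppose $v(p)<2^{-J}$. Then $p$ and its nearest enemy lie together in some $Q\in\Q_J$. The expected number of ordered pairs of enemies in $Q$ is $n^2\pi_Q$. Since $n\nu(Q)\le2L$, \eqref{eq:pi} bounds this by $8L^2\min\{1,n\beta_Q\}$.
\end{itemize}
Adding the expectations proves the lemma.
\end{proof}

For lower bounds, we split the labels into two groups. This partitions $\X$ into a part $\X_1$, to be shown first, and a part $\X_2$. Call $Q$ \emph{favorable} if
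\[\nu(Q\cap\X_1)\ge\beta_Q/6\qquad\text{and}\qquad\nu(Q\cap\X_2)\ge\nu(Q)/6.\]

\begin{lemma}[Splitting the labels]\label{lem:split}
Given finitely many balls with nonnegative weights, there is a split for which the favorable balls carry at least a quarter of the total weight.
\end{lemma}

\begin{proof}
For each $Q$ there is a set of labels $\mathcal{Y}'$ with mass at least $\nu(Q)/3$ in $Q$, whose complement has mass at least $\beta_Q/3$ in $Q$. Indeed, take $\{y_Q\}$ if it is heavy enough. Otherwise add labels one at a time until their mass first reaches $\nu(Q)/3$, at which point it is below $2\nu(Q)/3$.

Now assign the labels to groups by independent fair coins. By symmetry, $\X_2$ receives at least half the mass of $\mathcal{Y}'$ with probability at least $1/2$. Independently, the same holds for $\X_1$ and the complement of $\mathcal{Y}'$. So each ball is favorable with probability at least $1/4$.
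\end{proof}

\begin{definition}[Strike]
An arrival \emph{strikes} $Q\in\Q_j$ if it lies in $Q\cap\X_2$, its time lies in $E_j$, and it is the first arrival in $Q^*\cap\X_2$.
\end{definition}

\begin{lemma}[Counting strikes]\label{lem:strike}
Let $\F$ be a finite family of favorable balls. At most $|\F|$ arrivals strike a ball of $\F$, and the expected number that do is $\gtrsim|\F|$.
\end{lemma}

\begin{proof}
A ball $Q\in\Q_j$ is struck at most once, and this happens with probability
\[\int_{E_j}\nu(Q\cap\X_2)\,e^{-t\nu(Q^*\cap\X_2)}\,dt\ge\frac{2^{j-1}}{L}\cdot\frac{2^{-j}}{6}\cdot\frac1e=\frac{1}{12eL}.\]
An arrival belongs to at most one epoch, so it strikes $\lesssim1$ balls by Lemma~\ref{lem:balls}(c).
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:formula}}
Given Proposition~\ref{prop:upper} and Lemma~\ref{lem:cover}, only the first two inequalities need proof. Write $S=S_n$. Call $x\in S$ a \emph{leader} if it arrives before all other points of its class in $B(x,m_S(x))$. Given $S$, this has probability $1/\mathrm{rank}_S(x)$. So the expected number of leaders is $R(n)$.

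Sort $S$ by label, keeping the order of arrival within each class. Fix a leader $x$ and a nearest enemy $z$. With probability $1/2$, the class of $z$ precedes that of $x$. In that case $z$ is strictly closer to $x$ than every earlier point of the class of $x$, and $x$ is misclassified. A leader with no enemy is the first point shown, and is also a mistake. Thus $R(n)\le2\Msort(n)$.

A nonempty sample has a leader, so $R(n)\ge1/2$. By Lemma~\ref{lem:split}, there are a split and a family $\F$ of favorable balls, of levels at most $J+1$, with
\[\sum_{Q\in\F}\min\{1,2n\beta_Q\}\ge\Psi(2n)/4.\]
Their epochs end before time $n$. Call $Q\in\F$ \emph{armed} if it contains a point of $S\cap\X_1$. This has probability at least $1-e^{-n\beta_Q/6}\gtrsim\min\{1,2n\beta_Q\}$. If $x$ strikes an armed ball $Q$, then $x$ has an enemy in $Q$. By \eqref{eq:star}, $B(x,m_S(x))\subset Q^*$, so $x$ is a leader. The arrivals in $\X_1$ and $\X_2$ are independent. Applying Lemma~\ref{lem:strike} conditionally on the former gives $R(n)\gtrsim\Psi(2n)$. \done

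\section{A smoothed adversary can sort}
A smoothed adversary faces two obstacles that sorting does not. It must play in every round, and it can show only $T$ of the $T/\sigma$ points. The next lemma deals with the first obstacle.

\begin{lemma}[Filtering]\label{lem:filter}
Let $\sigma\le1/2$ and $\nu(W)\le1/2$. Consider a rule that watches the arrivals up to time $T/(2\sigma)$ and decides immediately whether to accept each one. Suppose it accepts at most $T/2$ arrivals, all in $W$. Then there is a $\sigma$-smoothed adversary whose first $T$ points are the accepted arrivals, in order, interleaved with points outside $W$.
\end{lemma}

\begin{proof}
The adversary simulates the process privately. In each round it advances the clock until the next acceptance or for $1/\sigma$ time units, whichever comes first. It plays the accepted arrival if there is one. Otherwise it plays a fresh draw from $\nu$ conditioned on $W^c$.

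Condition on the whole simulation so far. A point of $A\subset W$ is played only if some arrival lands in $A$ within the next $1/\sigma$ time units. By the strong Markov property, this has probability at most $\nu(A)/\sigma$. A point of $A\subset W^c$ is played with probability at most $2\nu(A)\le\nu(A)/\sigma$. These bounds survive averaging over the private state, so the adversary is $\sigma$-smoothed. Finally, at least $T/2$ of the $T$ rounds end without an acceptance, so the clock reaches $T/(2\sigma)$.
\end{proof}

For the second obstacle, the adversary will stop planting points once it has armed enough balls. We need to know that this truncation loses little.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $G$ be the number of sets in a finite family that contain a point of a Poisson process with finite intensity. Suppose no point of the space lies in more than $\ell$ of the sets. Then, with $g=\E G$ and $k>0$,
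\[\E\min\{k,G\}\ge\frac{kg}{k+g+\ell}.\]
\end{lemma}

\begin{proof}
Let $a_i$ be the intensity of the $i$th set, and $a_{ii'}$ that of its intersection with the $i'$th. The indicators of these sets being hit have covariance $e^{-a_i-a_{i'}}(e^{a_{ii'}}-1)\le a_{ii'}e^{-a_i}$. Since $\sum_{i'}a_{ii'}\le\ell a_i$,
\[\mathrm{Var}(G)\le\ell\sum_ia_ie^{-a_i}\le\ell\sum_i(1-e^{-a_i})=\ell g.\]
By Cauchy--Schwarz, $g^2\le\E[G/(k+G)]\cdot\E[G(k+G)]\le\E[G/(k+G)]\cdot g(k+g+\ell)$. To finish, use $\min\{k,G\}\ge kG/(k+G)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}}
Let $n=T/\sigma$. Proposition~\ref{prop:upper} and Theorem~\ref{thm:formula} give $M(T,\sigma)\le K(2n)+1\lesssim K(n)$, and trivially $M(T,\sigma)\le T$. It remains to show that $M(T,\sigma)\gtrsim\min\{T,1+\Psi(n)\}$. As $M(T,\sigma)\ge1$, we may assume that $T\ge4$ and $\Psi(n)\ge4L^2$.

We first choose a region to attack. The levels $j\le2h$ contribute at most $2L^2$ to $\Psi(n)$. A ball $Q$ of higher level has $\nu(Q^*)<2^{-(h+1)}$, so $Q^*$ lies inside a member of $\Q_{h+1}$ by Lemma~\ref{lem:balls}(b). There are at most $2L$ such members, each of mass less than $1/2$. By pigeonhole and Lemma~\ref{lem:split}, we obtain a set $W$ with $\nu(W)\le1/2$, a split of the labels, and a family $\F$ of favorable balls of levels at most $J$, such that
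\[Q^*\subset W\ \text{ for all }Q\in\F,\qquad\sum_{Q\in\F}\min\{1,n\beta_Q\}\ge\frac{\Psi(n)}{16L}.\]
Let $k=\lfloor T/4\rfloor$. We apply Lemma~\ref{lem:filter} to the following rule. Initially no ball is armed.
\begin{itemize}
\item[-] During $[0,n/4]$, accept an arrival if it lies in $\X_1$, it lies in an unarmed ball of $\F$, and fewer than $k$ balls are armed. Arm the balls of $\F$ that contain it, one at a time, stopping if $k$ balls are armed.
\item[-] Treat the arrivals in $(n/4,n/2]$ as a new process, with its clock starting at zero. Accept those that strike an armed ball. All the relevant epochs fit, since $2^J/L\le n/4$.
\end{itemize}
Each phase accepts at most $k$ arrivals, all in $W$, so the lemma applies.

Every point $x$ accepted in the second phase is a mistake. Say it strikes the armed ball $Q$, of radius $r$. The learner has seen a point of $Q\cap\X_1$, within distance $2r$ of $x$. Any point of $\X_2$ that it has seen is either an earlier arrival of the second phase or a point outside $W$. In both cases that point is outside $Q^*$, and so is farther than $2r$ from $x$. Thus all nearest neighbors of $x$ lie in $\X_1$, and have the wrong label.

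The number of armed balls is $\min\{k,G\}$, where $G$ counts the balls of $\F$ that receive an arrival in $\X_1$ by time $n/4$. We have
\[g:=\E G\ge\sum_{Q\in\F}\big(1-e^{-n\beta_Q/24}\big)\gtrsim\Psi(n).\]
By Lemma~\ref{lem:balls}(c), each point lies in at most $\ell\lesssim J$ balls of $\F$. Since $\sigma\ge2^{-T}$, we have $J\le2T$, so $\ell\lesssim k$. The two phases use independent arrivals, so Lemmas~\ref{lem:strike} and~\ref{lem:trunc} yield
\[M(T,\sigma)\gtrsim\E\min\{k,G\}\ge\frac{kg}{k+g+\ell}\gtrsim\min\{T,\Psi(n)\}.\]
\done

\section{Rates of convergence for nearest neighbor}
Rates can now be read off from minority masses. To compare them with i.i.d.\ rates, we need a formula for random order.

\begin{theorem}[Formula for random order]\label{thm:iid}
For all $n\ge2$, we have $\Miid(n)\asymp1+\Lambda(n)$.
\end{theorem}

The two formulas sum over the same balls. Random order charges a ball its minority \emph{fraction} $\beta_Q/\nu(Q)$, up to constants. The worst order charges it the \emph{probability} that the sample contains any of its minority points. For a single ball these can differ enormously. The point of Theorem~\ref{thm:price} is that each level of $\Psi$, taken as a whole, is dominated by the full sum $1+\Lambda$.

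The resulting logarithm arises because nearest neighbor lets one planted point mislead it at every scale. A learner that gives more weight to fine scales does not pay it.

\begin{proposition}[Removing the logarithm]\label{prop:perceptron}
Let the labels be $\pm1$ and let $n=T/\sigma\ge2$. There is a learner, depending only on $(\X,\rho,\nu)$ and $n$, whose expected number of mistakes in $T$ rounds, for every concept and every $\sigma$-smoothed adversary, is
\[\lesssim\sum_{j=1}^J(J-j+1)^2\,\Miid(2^j).\]
In particular, if $\alpha>0$ and $\Miid(m)\le am^\alpha$ for all $m\ge2$, then it makes $\lesssim_\alpha a(T/\sigma)^\alpha$ mistakes in expectation.
\end{proposition}

Appendix~\ref{app:rates} proves these two results, together with Theorems~\ref{thm:price} and~\ref{thm:perimeter}.

\appendix

\section{Proofs for rates of convergence}\label{app:rates}

\subsection{Random order}
\paragraph{Proof of Theorem~\ref{thm:iid}}
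Show $S_n$ in order of arrival. The first round gives $\Miid(n)\ge1/2$. For $Q\in\Q_j$ with $j\le J$, consider the arrivals $x\in Q$ with time in $E_j$ such that exactly one earlier arrival lies in $Q^*$, and that arrival is an enemy of $x$ in $Q$. By \eqref{eq:star}, each such $x$ is a mistake. Their expected number is
\[\int_{E_j}t\,e^{-t\nu(Q^*)}\,\pi_Q\,dt\ge\frac1e\Big(\frac{2^{j-1}}{L}\Big)^2\,2^{-j}\beta_Q\gtrsim2^j\beta_Q.\]
An arrival is counted for $\lesssim1$ balls, so $\Miid(n)\gtrsim1+\Lambda(n)$.

Conversely, let $v(x,z):=\nu(B(x,\rho(x,z)))$. If a mistake other than the first occurs at $x$ at time $t$, then some enemy $z$ has arrived earlier, and nothing has arrived earlier in $B(x,\rho(x,z)/2)$. This ball has mass at least $v(x,z)/D$. Therefore
\[\Miid(n)\le1+\iint_{c(x)\ne c(z)}\int_0^nt\,e^{-tv(x,z)/D}\,dt\,d\nu\,d\nu\le1+D^2\iint_{c(x)\ne c(z)}\min\Big\{n,\frac{1}{v(x,z)}\Big\}^2d\nu\,d\nu.\]
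The last integrand is at most $4+4\sum_{j=1}^J4^j\ind\{v(x,z)<2^{-j}\}$. When $v(x,z)<2^{-j}$, the points $x$ and $z$ lie in a common member of $\Q_j$. So by \eqref{eq:pi},
\[\Miid(n)\lesssim1+\sum_{j=1}^J4^j\sum_{Q\in\Q_j}\pi_Q\lesssim1+\Lambda(n).\]
\done

\subsection{Chaining majority labels}
Call $Q\in\Q_j$ \emph{mixed} if $\beta_Q\ge2^{-j}/(2L)$. When $Q_j(x)$ is an atom $\{x\}$, it has majority label $c(x)$ and we regard it as unmixed. Let $H$ be the set of points that are minority points of some ball of level $J$. From the definition of $\Lambda$,
\begin{equation}\label{eq:mixed}
\#\{\text{mixed balls of level at most }J\}\le2L\Lambda(n),\qquad n\nu(H)\le2\Lambda(n).
\end{equation}

\begin{lemma}[Majority labels persist]\label{lem:persist}
If $Q_j(x)$ and $Q_{j+1}(x)$ are both unmixed, then they have the same majority label.
\end{lemma}

\begin{proof}
Both contain $B_{j+1}(x)$, which has mass at least $2^{-j-1}$. Their minority masses add up to less than $2^{-j}/L$. So some point is a majority point of both.
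\end{proof}

\paragraph{Proof of Theorem~\ref{thm:price}}
The first inequality follows from Proposition~\ref{prop:upper}. For the second, we claim that for each $j\le J$,
\begin{equation}\label{eq:level}
\sum_{Q\in\Q_j}\min\{1,n\beta_Q\}\lesssim1+\Lambda(n).
\end{equation}
If $j\le h$, there are at most $L$ terms. So let $j>h$. A mixed ball with level in $[j-h,J]$ has mass at most $L^22^{-j}$. By Lemma~\ref{lem:balls}(c) and \eqref{eq:mixed}, the number of $Q\in\Q_j$ that meet such a ball is $\lesssim\Lambda(n)$.

Take any other $Q\in\Q_j$ and any $x\in Q$. All of $Q_{j-h}(x),\ldots,Q_J(x)$ are unmixed. Since $\nu(Q^*)<2^{-(j-h)}$, \eqref{eq:star} and Lemma~\ref{lem:balls}(b) give $Q\subset Q_{j-h}(x)$. The minority mass of $Q_{j-h}(x)$ is less than $2^{-j}/2\le\nu(Q)/2$, so its majority label is $y_Q$. By Lemma~\ref{lem:persist}, the majority label of $Q_J(x)$ is also $y_Q$. Hence every minority point of $Q$ belongs to $H$. By bounded overlap, the sum of $n\beta_Q$ over these balls is $\lesssim n\nu(H)\le2\Lambda(n)$. This proves \eqref{eq:level}.

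The left side of \eqref{eq:level} is also at most $2^j$. Write $I=\Miid(n)\in[1/2,n]$. Theorems~\ref{thm:formula} and~\ref{thm:iid} now give
\[K(n)\lesssim1+\sum_{j=1}^J\min\{2^j,I\}\lesssim I\log\frac{en}{I}.\]
\done

\paragraph{Proof of Proposition~\ref{prop:perceptron}}
We run the Perceptron on multiscale features, in the spirit of the chaining forecaster of \citet{gg15}. Put $Q_0(x)=\X$, and give this level the label $0$. The feature vector $\phi(x)$ has coordinates indexed by triples $(j,Q,Q')$ with $1\le j\le J$. It equals $1/(J-j+1)$ at $(j,Q_{j-1}(x),Q_j(x))$ and is zero elsewhere. Thus $\|\phi(x)\|^2\le2$.

Define the comparator $w$ to be $(J-j+1)(y_{Q'}-y_Q)$ at each triple that occurs for some $x$, and zero elsewhere. The inner product telescopes: $\langle w,\phi(x)\rangle=y_{Q_J(x)}$. This equals $c(x)$ outside $H$. So if $Z$ of the $T$ instances fall in $H$, the total hinge loss of $w$ is at most $2Z$. The usual Perceptron argument shows that the number $u$ of updates satisfies $u-2Z\le\|w\|\sqrt{2u}$. Hence $u\le2\|w\|^2+4Z$. By smoothness and \eqref{eq:mixed},
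\[\E Z\le n\nu(H)\le2\Lambda(n)=2\Lambda(2^J)\lesssim\Miid(2^J).\]

It remains to bound $\|w\|^2$. At most four triples occur with $j=1$. For $j\ge2$, Lemma~\ref{lem:persist} shows that a nonzero coordinate requires $Q$ or $Q'$ to be mixed. A mixed ball of level $j-1$ or $j$ meets $\lesssim1$ members of $\Q_{j-1}\cup\Q_j$, and contains at most $2L$ atoms of mass at least $2^{-j}$. So it appears in $\lesssim1$ triples of index $j$. By \eqref{eq:mixed} applied with $2^j$ in place of $n$, the number of nonzero coordinates of index $j$ is $\lesssim\Lambda(2^j)\lesssim\Miid(2^j)$. Each has size at most $2(J-j+1)$. \done

\subsection{Sets of finite perimeter}
\paragraph{Proof of Theorem~\ref{thm:perimeter}}
Here constants depend on $d$. Each $Q\in\Q_j$ is convex and has diameter $\lesssim2^{-j/d}$. On a bounded convex domain $\Omega$, the Poincar\'e inequality of \citet{ad04} states that
\[\|f-\bar f\|_{L^1(\Omega)}\le\tfrac12\,\mathrm{diam}(\Omega)\,\|\nabla f\|_{L^1(\Omega)},\]
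where $\bar f$ is the mean of $f$. It extends to functions of bounded variation by approximation. For the indicator of the positive class on the interior of $Q$, the left side is at least $\beta_Q$. Summing with bounded overlap gives $\sum_{Q\in\Q_j}\beta_Q\lesssim2^{-j/d}$ for $c\in\mathcal{C}$. Hence $\Miid(m)\lesssim m^{1-1/d}$ for all $m\ge2$. The upper bound for nearest neighbor follows from Theorems~\ref{thm:main} and~\ref{thm:price}. The minimax upper bound follows from Proposition~\ref{prop:perceptron}.

For the lower bounds, let $q=\lfloor n^{(d-1)/d^2}\rfloor$ and $a=n^{-1/d}/(2d)$. Divide the cube into $q^d\asymp n^{1-1/d}$ equal cells. At the center of each, place a cube of side $a$, called an island. The islands have total perimeter $2dq^da^{d-1}\le1$.

Let the positive class be the union of the islands. Suppose $q^d\le2^j\le n$, and let $x$ be the center of an island. Then $r_j(x)\ge n^{-1/d}/2$, so $Q_j(x)$ contains the cube of side $2a$ centered at $x$. That cube lies within the cell of $x$. Both classes therefore have mass at least $a^d\gtrsim1/n$ in $Q_j(x)$. A ball of level $j$ has diameter $\lesssim1/q$, and so contains $\lesssim1$ centers. Thus level $j$ contributes $\gtrsim q^d$ to $\Psi(n)$. There are at least $(\log_2n)/d-2$ such levels, so $1+\Psi(n)\gtrsim n^{1-1/d}\log n$. Theorems~\ref{thm:main} and~\ref{thm:formula} give the lower bound for nearest neighbor.

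For an arbitrary learner, keep $\min\{T,q^d\}$ of the islands, label them by independent fair coins, and make everything else negative. Let the adversary always put density $1/\sigma$ on these islands, which uses probability at most $(2d)^{-d}$, and spread the rest uniformly outside them. The density outside is at most $2$, so this is $\sigma$-smoothed. In each round a given island is hit with probability $(2d)^{-d}/T$. So it is hit at some point with probability $\gtrsim1$, and the first hit is a mistake with probability $1/2$. \done

\section{The introductory examples}\label{app:examples}

\paragraph{Proof for Example~\ref{ex:fat}}
The positive class is dense and has measure at most $1/3$, which gives the claim about \eqref{eq:ds}. Let $i=\lceil\log_4n\rceil$. At each level, $\lesssim i$ balls contain an endpoint of one of the first $i$ intervals. Any other ball either lies inside one of these intervals, or meets the positive class only in the later ones, whose total length is at most $1/n$. So each level contributes $\lesssim\log n$ to $\Psi(n)$, and $K(n)\lesssim\log^2n$. Now apply Proposition~\ref{prop:upper}. \done

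\paragraph{Proof for Example~\ref{ex:order}}
Here constants depend on $\alpha$. Take disjoint intervals of length $1/(2k^2)$ for $k\ge k_0$. Divide the $k$th into $\lfloor2^{\alpha k}\rfloor$ equal cells, and place a positive island of length $2^{-k}$ at the center of each cell. Choose $k_0$ so that every cell is at least twice as long as its island. All other points are negative.

Fix a level $j$. The islands with $k\le j$ have $\lesssim2^{\alpha j}$ endpoints, and the islands with $k>j$ have total length $\lesssim2^{(\alpha-1)j}$. Arguing as in the previous proof, $\sum_{Q\in\Q_j}2^j\beta_Q\lesssim2^{\alpha j}$. So $\Miid(n)\lesssim n^\alpha$. The same bound holds for $T$ i.i.d.\ points with $T$ in place of $n$, because $|S_{2T}|\ge T$ with probability at least $1/2$. Theorem~\ref{thm:price} gives $K(n)\lesssim n^\alpha\log n$.

For large $n$, take $k=J+2$ and any level $j$ with $2k^22^{\alpha k}\le2^j\le n$. There are $\gtrsim\log n$ such levels. If $x$ is the center of an island of generation $k$, then $Q_j(x)$ contains the interval of length $2^{1-k}$ centered at $x$. Its minority mass is therefore at least $2^{-k}\ge1/(4n)$. Each ball of level $j$ contains $\lesssim1$ of these centers. Hence $\Psi(n)\gtrsim n^\alpha\log n$, and Theorems~\ref{thm:main} and~\ref{thm:formula} finish the proof. \done

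\section{On the assumptions}\label{app:assumptions}
Without Assumption~\ref{ass:doubling}, sorting, smoothed play and the worst order can all have different rates.

\begin{proposition}[Doubling cannot be dropped]
On the real line, let $\nu$ give mass $1/2$ to $0$ and mass $1/(2k(k+1))$ to $3^{-k}$ for $k\ge1$. Let $0$ be the only positive point. Then, as $T\to\infty$,
\[\Msort(2T)=O(\log T),\qquad M(T,1/2)=\Theta(T^{1/3}),\qquad\Mworst(2T),\,K(2T)=\Theta(T^{1/2}).\]
\end{proposition}

\begin{proof}
At most two mistakes occur up to and including the first appearance of $0$. After that, $3^{-k}$ is misclassified exactly when its index $k$ exceeds all earlier indices.

A random order has $O(\log T)$ such records in expectation, which bounds $\Msort$. The sample $S_{2T}$ contains $\Theta(\sqrt T)$ distinct points in expectation. This bounds $K(2T)$ from above. It also bounds $\Mworst(2T)$ from below, by showing $0$ first and then the indices in increasing order.

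A $\frac12$-smoothed adversary can show $0$ and then wait for the indices $1,2,\ldots$ in turn, putting probability $1/(k(k+1))$ on $3^{-k}$ and the rest on $0$. It obtains the first $k$ indices in $O(k^3)$ expected rounds, so $M(T,1/2)=\Omega(T^{1/3})$.

Conversely, as in Proposition~\ref{prop:upper}, any such adversary plays a subsequence of $S_{4T}$, except with probability $1/T$. Its records form a strictly increasing sequence of indices, of which at most $T^{1/3}$ are $T^{1/3}$ or less. In expectation, $O(T^{2/3})$ arrivals have a larger index. The longest strictly increasing subsequence of $m$ i.i.d.\ values has expected length $O(\sqrt m)$, so these arrivals contribute $O(T^{1/3})$ records.
\end{proof}

The range of $\sigma$ in Theorem~\ref{thm:main} must also be restricted at both ends. At $\sigma=1$ the data are i.i.d., and the formula fails for Example~\ref{ex:order}. At the other end, let $T\ge2$ and let the positive class be an interval of length $\sigma/T^2$ at the center of $[0,1]$. Any $\sigma$-smoothed adversary hits it with probability at most $1/T$, so $M(T,\sigma)\le2$. But every level contributes at least $1/T$ to $\Psi(T/\sigma)$. So the formula fails when both $T$ and $\log(1/\sigma)/T$ are large.

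\end{document}
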